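# THE EXACT PRICE OF PREDICTIVE GREEDY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monotone submodular objective that cannot be evaluated can still be maximized greedily through a surrogate. If the surrogate distorts marginal gains by a factor of at most η, the worst-case ratio after K steps is an explicit piecewise function $\rho_K(\eta)$. The known proof uses a linear program, a dual solution for each piece, and a case analysis of the attaining surrogates. We prove the full theorem without these. For the lower bound we add a random optimal element to the greedy set: the expected gap to the optimum then shrinks geometrically, and the piecewise formula is a linear interpolation of that geometric sequence. For the upper bound we add the least useful optimal element instead, which produces a surrogate whose error bound is immediate. The same surrogate shortens the proof that greedy is optimal within its query budget.

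## 1 INTRODUCTION

Greedy selection of K elements secures a $1-(1-1/K)^K$ fraction of the optimum of a monotone submodular function (Nemhauser et al., 1978). When only a surrogate of the objective is available, one runs greedy on the surrogate. The paper *Submodular Maximization with Predictions: The Exact Price of Error* (Anonymous, 2026), below "the original paper", calls this *predictive greedy*. Its main theorem determines the approximation ratio at marginal-gain error η:

$$\rho_K(\eta)=\min_{0\le j\le K-1}\Big[1-q^j\Big(1-\frac{K-j}{K\eta}\Big)\Big],\qquad q=\frac{(K-1)\eta}{(K-1)\eta+1}.$$

The classical guarantee follows from one recurrence. This formula has K pieces, and its proof verifies a dual solution on each of them. The contrast raises a question:

*Is there a single recurrence behind all K pieces?*

There is, for a different quantity. On a worst-case run, the gap between the greedy set and the optimum changes along with the gains of the optimal elements, and the linear program tracks all of these together. We track the gap that remains *after one random optimal element is added*. On every run, each step multiplies this gap by at most $q$. The added element must be given back at the end, and it is worth no more than the last η steps of progress. So for $\eta\le K$ we read the geometric bound at time $K-\eta$, interpolating linearly between integer times. This is why the breakpoints are integers.

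**Technical contributions.** We give a complete, elementary proof of Theorem 1 of the original paper for all $K\ge2$, $\eta\ge1$ and $n\ge2K$. One recurrence and one convex combination replace the linear program and its multipliers. A general formula for a surrogate (Lemma 2) replaces the case-by-case check of the error bound. The proof also shows that the ratio does not depend on how ties are broken (Remark 1), a point the original paper leaves unproved. Finally, Lemma 2 shortens the proof of that paper's optimality result (Theorem 2).

## 2 MODEL AND PRELIMINARIES

The ground set $N$ has $n$ elements. Write $S+e=S\cup\{e\}$ and $d_e(S)=f(S+e)-f(S)$, so that $d_e(S)=0$ for $e\in S$. The objective $f$ has $f(\emptyset)=0$ and is monotone submodular: each $d_e(S)$ is nonnegative and nonincreasing in $S$. The set $O^*$ maximizes $f$ over sets of size at most $K$, and by monotonicity we take $|O^*|=K$. A surrogate is any set function $\tilde f$ with $\tilde f(\emptyset)=0$. Its gains are written $\tilde d_e(S)$.

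**Definition 1** (Marginal-gain error). *The surrogate has error $\eta=\eta_u\eta_o\ge1$, where $\eta_u,\eta_o>0$, if $d_e(S)/\eta_u\le\tilde d_e(S)\le\eta_o\,d_e(S)$ for all $S$ and $e$. The error is exactly $(\eta_u,\eta_o)$ if each bound is attained at some positive gain.*

Predictive greedy starts from $S^0=\emptyset$. For $t=0,\dots,K-1$ it forms $S^{t+1}$ by adding an element $e\notin S^t$ that maximizes $\tilde d_e(S^t)$. The ratio $\rho_K(\eta)$ is the infimum of $f(S^K)/f(O^*)$ over all instances on $n$ elements with error η and $f(O^*)>0$, and over all ways of breaking ties.

### RELATED WORK

Three lines of work bear on the proof. The first is the classical analysis of greedy (Nemhauser et al., 1978) and its extension to approximate steps (Goundan & Schulz, 2007), which gives the bound $1-(1-1/(\eta K))^K$. We use its covering inequality.

The second is the original paper, which contains the only earlier proof of Theorem 1 that we know. The model and both theorems are due to it, and our Lemma 1 is part (i) of its path-independence lemma. Our two objectives are its families (10) and (20), each with one truncation removed. Up to that change and a scaling, Lemma 2 reproduces its surrogates. The hiding argument in Appendix A is also taken from it, and follows the tradition of Nemhauser & Wolsey (1978). We reprove everything we use from the original paper.

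The third is submodular maximization under a knapsack constraint. There Avdiukhin et al. (2019) analyze an algorithm by following the value of a greedy prefix together with the costliest optimal item. Our potential is of that kind, averaged over the optimal set. What is new here is its contraction under a surrogate, the interpolation step, and Lemma 2.

## 3 THEORY

Section 3.1 proves the exact ratio in full. Section 3.2 states the optimality result, on which Section 3.1 does not depend.

### 3.1 ONE EXTRA ELEMENT GIVES $\rho_K(\eta)$

Both bounds come from the values $f(S+o)$. The first lemma says that a greedy step raises them, and the second builds a surrogate from them.

**Lemma 1** (Exchange). *If predictive greedy adds $e$ to $S$, then $d_e(S+o)\ge d_o(S+e)/\eta$ for every $o\in N$.*

*Proof.* If $o\in S+e$, the right side is zero. Otherwise the greedy choice gives $\tilde f(S+o)\le\tilde f(S+e)$. Subtracting both sides from $\tilde f(S+e+o)$ gives the middle inequality in
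$$\eta_o\,d_e(S+o)\ \ge\ \tilde d_e(S+o)\ \ge\ \tilde d_o(S+e)\ \ge\ d_o(S+e)/\eta_u.\qquad\square$$

**Lemma 2** (A surrogate for any objective). *Let $f$ be an objective, $\emptyset\ne O\subseteq N$ and $\eta\ge1$. Then*
$$\tilde f(S)=f(S)+(\eta-1)\big(v(S)-v(\emptyset)\big),\qquad\text{where } v(S)=\min_{o\in O}f(S+o),$$
*satisfies Definition 1 with $(\eta_u,\eta_o)=(1,\eta)$.*

*Proof.* Adding $e$ to $S$ raises each $f(S+o)$ by an amount in $[0,d_e(S)]$, so it raises their minimum by such an amount too. Hence $d_e(S)\le\tilde d_e(S)\le\eta\,d_e(S)$. □

For $K\ge2$, $\eta\ge1$ and $0\le j\le K-1$, put
$$k_1=(K-1)\eta+1,\qquad q=1-\frac1{k_1},\qquad V_j=1-q^j\Big(1-\frac{K-j}{K\eta}\Big).$$
The intervals $I_0=[K,\infty)$ and $I_j=[K-j,K-j+1]$ for $1\le j\le K-1$ cover $[1,\infty)$.

**Theorem 1** (Exact ratio; Anonymous, 2026, Theorem 1). *For all $K\ge2$, $\eta\ge1$ and $n\ge2K$,*
$$\rho_K(\eta)=\min_{0\le j\le K-1}V_j.$$
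*The minimum equals $V_j$ on $I_j$, and the breakpoints are $2,\dots,K$. In particular, $\rho_K(\eta)=1/\eta$ if and only if $\eta\ge K$.*

*Proof.* **Lower bound: $\rho_K(\eta)\ge V_j$ for $\eta\in I_j$.** Scale $f$ and $\tilde f$ so that $f(O^*)=1$, fix a run, and put
$$h_t=1-\frac1K\sum_{o\in O^*}f(S^t+o),\qquad g_t=\frac1K\sum_{o\in O^*}d_o(S^t).$$
Then $h_t+g_t=1-f(S^t)$, and $g_t$ is nonincreasing. Monotonicity and submodularity give the covering inequality $1\le f(S^t\cup O^*)\le f(S^t)+Kg_t$, that is,
$$h_t\le(K-1)\,g_t. \tag{1}$$
At $t=0$ this gives $g_0\ge1/K$ and $h_0\le(K-1)/K$. Averaging Lemma 1 over $o\in O^*$ gives
$$h_{t-1}-h_t\ \ge\ g_t/\eta\ \ge\ g_K/\eta\qquad(1\le t\le K). \tag{2}$$
By (1) and (2), $h_{t-1}\ge h_t+\frac{h_t}{(K-1)\eta}=h_t/q$. Therefore
$$h_t\le\frac{K-1}{K}\,q^t. \tag{3}$$
Let $\theta=\eta-(K-j)\ge0$. Summing (2) over $t=j+1,\dots,K$ gives
$$1-f(S^K)=h_K+g_K\le h_j+\theta\,g_K/\eta. \tag{4}$$
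If $j\ge1$, then $\theta\le1$. Apply (2) at $t=j$ and then (3):
$$1-f(S^K)\le(1-\theta)h_j+\theta h_{j-1}\le q^j\Big(\frac{K-1}{K}+\frac{\theta}{K\eta}\Big)=1-V_j.$$
If $j=0$, the right side of (4) is at most $h_0+\theta g_0/\eta=1-Kg_0/\eta\le1-1/\eta=1-V_0$.

**Upper bound: $\rho_K(\eta)\le V_j$ for every $j$ and every $\eta\ge1$.** Partition $N$ into $C$, $O$ and $P$ with $|C|=j$ and $|O|=K$, so that $|P|\ge K-j$. Let $x,y,z$ count the elements of $S$ in $C,O,P$ respectively, and define
$$f(S)=1-q^x\Big(1-\frac yK\Big)+\frac{q^j}{K\eta}\,z. \tag{5}$$
Take $\tilde f$ from Lemma 2. Here $v$ is (5) with $y$ replaced by $\max\{y,1\}$. Using $k_1=K+(\eta-1)(K-1)$, the gains of a new element are:

| Element of | Gain in $f$ | Gain in $v$ when $y=0$ | Gain in $\tilde f$ when $y=0$ |
|---|---|---|---|
| $C$ | $q^x(1-y/K)/k_1$ | $q^x(1-1/K)/k_1$ | $q^x/K$ |
| $O$ | $q^x/K$ | $0$ | $q^x/K$ |
| $P$ | $q^j/(K\eta)$ | $q^j/(K\eta)$ | $q^j/K$ |

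The gains in $f$ are nonnegative and nonincreasing in $S$, and $f(\emptyset)=0$. So $f$ is an objective and Lemma 2 applies. By the last column, predictive greedy may take all of $C$ and then $K-j$ elements of $P$. That output has value $V_j$, while $f(O^*)\ge f(O)=1$.

**The pieces.** On $I_j$ we now have $V_j\le\rho_K(\eta)\le\min_iV_i\le V_j$, so equality holds throughout. Subtraction gives
$$V_i-V_{i+1}=\frac{q^i(K-i-\eta)}{K\eta k_1}.$$
Hence the minimizing index is unique in the interior of each $I_j$, and $V_1<V_0=1/\eta$ whenever $\eta<K$. □

Substitution gives the closed forms listed in the original statement. One is $\rho_2=\min\{\frac1\eta,\frac3{2(\eta+1)}\}$. The other is that $\rho_3$ equals $\frac{16\eta+3}{3(2\eta+1)^2}$ on $[1,2]$, $\frac7{3(2\eta+1)}$ on $[2,3]$, and $\frac1\eta$ on $[3,\infty)$.

**Remark 1** (Ties do not matter). In the upper bound, add $\varepsilon|S\setminus O|$ to both $f$ and $\tilde f$, where $\varepsilon>0$. The objective stays monotone submodular, and $d_e\le\tilde d_e\le\eta d_e$ still holds. Now *every* run takes $C$ and then $K-j$ elements of $P$, so its ratio is at most $V_j+K\varepsilon$. Letting $\varepsilon\to0$ shows that the ratio is $\rho_K(\eta)$ under any tie-breaking rule.

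**Example.** Let $K=3$ and $\eta=3/2$, so $q=3/4$. The bounds (3) at times $0,1,2$ are $2/3$, $1/2$, $3/8$. Interpolating at time $K-\eta=3/2$ gives $7/16$, so $\rho_3(3/2)=9/16$.

### 3.2 THE SAME SURROGATE HIDES THE OPTIMUM

The instance (5) is tailored to greedy, since the surrogate can tell $C$ from $P$. If the first $j$ elements outside $O$ in any set play the role of $C$, Lemma 2 yields a surrogate that is hard for every deterministic algorithm with greedy's budget.

**Theorem 2** (Optimality within the budget; Anonymous, 2026, Theorem 2). *Let $K\ge2$, $n\ge K^4$ and $\eta=\eta_u\eta_o>1$ with $\eta_u,\eta_o>0$. Suppose a deterministic algorithm makes at most $nK$ queries to $\tilde f$, and that its queries and its output $T$ all have size at most $K$. Then $f(T)\le\rho_K(\eta)f(O^*)$ on some instance with $n$ elements and error exactly $(\eta_u,\eta_o)$.*

The proof is in Appendix A. Predictive greedy is such an algorithm, so by Theorem 1 it is optimal in this class.

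## 4 CONCLUSION

The exact ratio of predictive greedy follows from the values $f(S+o)$ for $o$ in the optimal set. Their average obeys a geometric recurrence, which gives the guarantee. Their minimum defines a surrogate on which the guarantee is attained.

**Limitations and open questions.** We do not revisit the original paper's bounds for larger query budgets. Its questions about the least ground-set size in Theorem 2, about randomized algorithms, and about submodular surrogates are not settled here. In particular, the surrogate of Lemma 2 need not be submodular.

## REFERENCES

Anonymous. Submodular maximization with predictions: The exact price of error. Manuscript under review for ICLR 2027, 2026.

Dmitrii Avdiukhin, Grigory Yaroslavtsev, and Samson Zhou. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. *arXiv:1910.05646*, 2019.

Pranava R. Goundan and Andreas S. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

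George L. Nemhauser and Laurence A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

Paul Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48:436–452, 1941.

## A PROOF FOR SECTION 3.2: OPTIMALITY WITHIN THE BUDGET

We use Turán's theorem (1941) in this form: a graph with $m\ge1$ vertices and $E$ edges has an independent set of size at least $m^2/(2E+m)$.

*The sequences.* Choose $j$ with $\eta\in I_j$. We extend the sequences $g$ and $h$ of the tight run to all integers $x\ge0$ by
$$g_x=\frac{\max\{q^x,q^j\}}K,\qquad h_x=\max\Big\{0,\ \frac{K-1}K-\frac{g_1+\dots+g_x}\eta\Big\}.$$
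Both are nonnegative and nonincreasing. Each is a maximum of convex sequences, and so is convex.

For $1\le x\le j$ we have $g_x/\eta=(K-1)(g_{x-1}-g_x)$, so $h_x=(K-1)g_x$ for $x\le j$. After $j$ the sequence $g$ is constant, so $h_x\le(K-1)g_x$ for all $x$.

At $x=K$, the second entry of the maximum defining $h$ equals $(K-1-\frac{K-j}\eta)g_j$, which is nonnegative because $\eta\ge K-j$. Hence
$$\eta(h_0-h_x)=g_1+\dots+g_x\quad(0\le x\le K),\qquad h_K+g_K=1-V_j. \tag{6}$$

*The instance.* For a $K$-set $O$, write $x=|S\setminus O|$, $y=|S\cap O|$ and $w_y=\min\{1,\frac{K-y}{K-1}\}$. Define
$$f(S)=1-w_yh_x-\mathbf 1[y=0]\,g_x.$$
A new element outside $O$ gains $w_y(h_x-h_{x+1})+\mathbf 1[y=0](g_x-g_{x+1})$. A new element of $O$ gains $g_x$ if $y=0$, and $h_x/(K-1)\le g_x$ otherwise. These gains are nonnegative and nonincreasing in $x$ and $y$. So $f$ is monotone submodular, with $f(\emptyset)=0$ and maximum value $f(O)=1$.

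Let $\tilde f$ be the surrogate of Lemma 2 divided by $\eta_u$. Here $v(S)=1-w_yh_x$, so
$$\eta_u\tilde f(S)=\eta(h_0-w_yh_x)+g_0-\mathbf 1[y=0]\,g_x.$$
Starting from $\emptyset$, two successive elements of $O$ each have true gain $1/K$. Their predicted gains are $1/(K\eta_u)$ and $\eta_o/K$, so the error is exactly $(\eta_u,\eta_o)$. By (6) and $w_0=w_1=1$,
$$\tilde f(S)=\kappa(S):=\frac{g_0+\dots+g_{|S|-1}}{\eta_u}\qquad\text{whenever }|S|\le K\text{ and }|S\cap O|\le1. \tag{7}$$

*Hiding $O$.* The function κ does not depend on $O$. It is monotone submodular, so it is itself a legitimate surrogate. Run the algorithm on κ and let $T$ be its output.

Take $m=n-K$ elements outside $T$, and join two of them if some query contains both. The number $E$ of edges satisfies $2E\le nK^2(K-1)$, so
$$(K-1)(2E+m)\le n\big(K^2(K-1)^2+K-1\big)\le n(K^4-2K)\le n(n-2K)<m^2.$$
The second inequality is equivalent to $K(2K-3)(K+1)+1\ge0$. By Turán's theorem there is an independent set of size $K$. Use it as $O$.

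No query contains two elements of $O$. By (7) and induction on the queries, the algorithm receives the same answers from $\tilde f$ as from κ, so it again outputs $T$. Since $T\cap O=\emptyset$ and $|T|\le K$, (6) and Theorem 1 give
$$f(T)\le1-h_K-g_K=V_j=\rho_K(\eta)\,f(O^*).\qquad\square$$
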